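# Induction That No Prior over Laws Can Match

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent predicts the binary outcomes of cases that may arrive in any order. She is Bayesian if she holds a prior over laws, that is, assignments of outcomes to all cases, and conditions it on observed outcomes, treating the arrival of a case as uninformative. For every $M$, we construct a finite environment, described by incomplete theories, in which a rule-based reasoner makes at most thirteen mistakes on every history, while every Bayesian makes more than $M$ on some history. The prior may have any support and may be tailored to the environment. Only its ranking of the two outcomes is evaluated, with ties counted as mistakes or broken by a fixed default. In a second family of environments, a case-based reasoner errs at most once, while every Bayesian faces an arbitrarily long history on which she never gives the realized outcome a probability appreciably above one half. If the order of arrival is known in advance, a suitable prior attains the optimal mistake bound.

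## 1 Introduction

A familiar defense of the Bayesian model is that it costs nothing: whatever can be learned from data could have been learned by conditioning a well-chosen prior. A Bayesian who predicts poorly should then replace her prior and keep her method. This paper shows that the defense fails for priors over the way outcomes depend on circumstances.

Consider two loan officers. The first holds a probability distribution over complete descriptions of which applicants would default. She updates it after each loan and predicts the more likely outcome for the next. The second keeps two folders, one of unexpected defaults and one of false alarms. She expects a default when an application fits with files in the first folder and does not fit with files in the second. Suppose that her method works, in the sense that she is surprised only a few times, however many applications arrive and in whatever order. Can we give the first officer a prior with which she does nearly as well?

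Gilboa, Samuelson, and Schmeidler [8] provide a framework in which Bayesian, case-based, and rule-based reasoning can be compared. They give conditions under which the credence placed on Bayesian conjectures vanishes. That conclusion depends on how weights are assigned at the outset, and it does not say that the Bayesian predicts badly. They leave the normative question aside. We take it up, measuring performance by the number of mistakes.

Our main result, Proposition 1, is that there are environments in which the second officer makes at most thirteen mistakes, as does a fixed credence function over rules, while the worst-case number of mistakes of the best prior is as large as we please. No bound on Bayesian mistakes in terms of the optimal number of mistakes is therefore possible.

The difficulty lies in excluding *all* priors. A prior may use probabilities of vastly different orders of magnitude. It may also be almost uniform and encode its predictions in tiny departures from one half. The latter device suffices to reproduce the rankings of any case-based reasoner with a symmetric similarity function and no memory decay. Proposition 2 shows that, in general, no prior can reproduce these rankings with enough confidence to bet on them.

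Earlier negative results are of a different kind. Littlestone [13] shows that a majority vote among the unrefuted members of a class need not minimize mistakes. Grünwald and Langford [9] exhibit misspecified priors that classify badly. Ryabko [17] finds classes of forecasters for which every mixture *of the class* has linear regret. Robins and Ritov [16] come closest in spirit: they show that methods that ignore the sampling design cannot estimate a population mean uniformly well. In the model we use, Alon, Hanneke, Holzman, and Moran [2] asked whether learnable incomplete theories can always be completed to learnable complete ones, and Cheung, Hatami, Hatami, and Hosseini [7] showed that they cannot. This does not exclude a successful prior, since a successful prior's support need not be learnable. To our knowledge, Proposition 1 is the first unbounded gap between the optimal mistake bound and that of every prior over laws.

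Sections 2 and 3 describe the model. Section 4 presents the results, and Section 5 discusses their scope. The propositions are proved in Appendix A.

## 2 The Framework

### 2.1 The Environment

There is a finite set $X$ of *cases*, and the set of *outcomes* is $Y=\{+,-\}$. A *law* is a function $f\in Y^X$. A *database* $D$ assigns outcomes to a subset $\operatorname{dom}D$ of $X$. Its size is $|D|$, and $[D]$ is the set of laws that agree with it.

We write $A^+$ and $A^-$ for the databases assigning $+$ and $-$ to every case in $A$, and we use commas for unions. Thus $(D,x^y)$ is $D$ together with the observation that a new case $x$ has outcome $y$.

An *environment* is a nonempty family of databases, called *admissible*, that is closed under deleting observations. A *history* is any ordering of the observations in an admissible database.

One may think of a list of incomplete theories, each specifying which cases can arise and what their outcomes are. A database is admissible if some theory accounts for it. This is a partial concept class in the sense of [2]. The agent cannot count on receiving any particular clue, since any observation may be missing or may come last.

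### 2.2 Predictions

A *conjecture* is a set $F\subset Y^X$, and a *credence function* gives each conjecture a nonnegative weight. Given a database $D$ and a new case $x$, the *support* for the outcome $y$ is the total weight of the conjectures with

$$\varnothing\ne F\cap[D]\subset[D,x^y].$$

The agent makes a *mistake* unless the realized outcome has strictly more support than the other.

This is the prediction rule of [8], applied to conjectures that say nothing about dates or about which cases will arise. Formally, $F$ stands for the set of sequences $(x_t,y_t)$ for which some $f\in F$ satisfies $y_t=f(x_t)$ for all $t$. We impose this restriction on Bayesian and non-Bayesian credence functions alike.

## 3 Special Cases

### 3.1 Bayesian Reasoning

A *prior* is a probability $p$ on $Y^X$, viewed as a credence function on singletons. It makes a mistake on observing $x^y$ after $D$ exactly when

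$$p([D,x^y])\le \tfrac12\,p([D]).$$

The prior may depend on the environment and may give weight to laws that the environment excludes. Beliefs about random outcomes are covered too. Since no case recurs in a history, a distribution over maps $X\to\Delta(Y)$ predicts in the same way as the prior it induces on $Y^X$. So is breaking ties by a default outcome for each case: mix $p$ with a small multiple of a product measure favoring the defaults.

The substantive restriction is that the Bayesian draws no inference from the fact that a case has arisen. Some restriction is needed for our question to have content, because an arbitrary prior over dated sequences of cases and outcomes can reproduce any method of point prediction ([8, Section 3.5]; see also Matsui [14]).

### 3.2 Case-Based Reasoning

Let $s$ be a symmetric similarity function, let $\theta$ be a threshold, and identify the outcomes with $\pm1$. A case-based reasoner predicts according to the sign of

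$$\sum_{x'\in\operatorname{dom}D}s(x,x')D(x')-\theta. \tag{1}$$

**Lemma 1** *Some prior always ranks the two outcomes as (1) does.*

**Proof.** For small $\eta>0$, let

$$p(f)=2^{-|X|}\Big(1+\eta\sum_{\{x,x'\}}s(x,x')f(x)f(x')-\eta\theta\sum_x f(x)\Big),$$

where the first sum is over pairs of distinct cases. Then $p([D,x^+])-p([D,x^-])$ is a positive multiple of (1). ■

### 3.3 Rule-Based Reasoning

For a nonempty database $E$, the conjecture $Y^X\setminus[E]$ is an *association rule*: if all but one of the cases in $E$ have the listed outcomes, the remaining one does not. Such rules can implement Littlestone's [13] optimal algorithm.

**Lemma 2** *If some deterministic method of prediction makes at most $d$ mistakes on every history, so does some credence function on association rules.*

**Proof.** Let $\ell(D)=-1$ if $D$ is inadmissible. Otherwise, let $\ell(D)$ be the maximum of $0$ and the numbers $1+\min_y\ell(D,x^y)$, for $x\notin\operatorname{dom}D$. Backward induction shows that $\ell$ weakly decreases when observations are added, and that any deterministic method can be forced to make $\ell(\varnothing)$ mistakes. Hence $\ell(\varnothing)$, the Littlestone dimension, is at most $d$.

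Give the rule $Y^X\setminus[E]$ the weight $\lambda^{-\ell(E)}$, where $\lambda=2^{|X|}$. The rules that predict *against* $y$ are those with $E\subset(D,x^y)$ and $x\in\operatorname{dom}E$. Their total weight is at least $\lambda^{-\ell(D,x^y)}$ and less than $\lambda^{1-\ell(D,x^y)}$. If the realized outcome leaves $\ell$ unchanged, the other outcome would have lowered it, and the agent is right. Every mistake thus lowers $\ell$. ■

## 4 The Performance of Reasoning Methods

### 4.1 Can Every Prior Fail?

#### 4.1.1 Assumptions

In view of Lemma 1, we turn to analogies among more than two cases. A *hypergraph* $\Gamma$ on $X$ is a family of seven-element sets, called *links*. It is known to the agent.

A *configuration* is a triple $(K,V,Z)$ of disjoint, possibly empty, sets of cases such that:

- **(C1)** A seven-element set $e\subset K\cup V$ is a link if and only if $|e\cap V|\le1$ or $e\subset V$.
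- **(C2)** No link has six elements in $K\cup V$ and one in $Z$.

Thus $K$ and $V$ are two clusters, and $Z$ is a background. A single member of $V$ fits with $K$ as well as a member of $K$ does, but two members of $V$ do not.

A database is *admissible for $\Gamma$* if its domain can be partitioned into a configuration $(K,V,Z)$ so that all cases in $Z$ are negative and the set of positive cases differs in at most one element either from $K$ or from $K\cup V$. We call that element the *exception*. These databases form an environment. The agent is not told the partition.

#### 4.1.2 Result

**Proposition 1** *For every $M$ there is a finite hypergraph in whose environment*

*(i) some credence function on association rules makes at most $13$ mistakes on every history, and*

*(ii) every prior on $Y^X$ makes more than $M$ mistakes on some history.*

Part (i) holds for every hypergraph. The bound is also met by the second loan officer. She files each mistake as a *miss* if the outcome was $+$ and as a *false alarm* if it was $-$. She predicts $+$ exactly when the new case forms a link with some six misses and with no six false alarms.

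Taking a disjoint union over $M$ gives a single countable hypergraph on which this officer never makes more than thirteen mistakes, while no prior has any finite mistake bound.

#### 4.1.3 Certainty and Doubt

The proof shows that a successful Bayesian would have to meet two incompatible demands.

Suppose she has seen a positive cluster and a long run of negative background cases. The background contains many other clusters. Her prior specifies what she would have believed had one of those been the positive one, and additivity ties these beliefs to her actual ones. We show that they can be reconciled only if she is, in effect, certain that the next background case is negative.

But she cannot be certain. From the viewpoint of $V$, a member of $K$ is a background case. Certainty would therefore make it negligibly likely that both clusters are positive. Yet after seeing $K$ she must regard each single member of $V$ as likely to be positive, and she must still be able to learn that nearly all of $V$ is negative. These beliefs are also irreconcilable.

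Since probabilities may all be close to one half, "certainty" has to be measured by the *increments* of a suitable transform of the prior. The proof shows that these increments must grow like $2^t$ in the number $t$ of additional background cases, and also that they must be $o(2^t)$.

### 4.2 Can a Bayesian Bet on an Analogy?

If we ask for confidence as well as correct rankings, pairwise similarity is enough to separate the methods, and the separation occurs in every period.

Given a graph on $X$, call adjacent cases *similar*. In its *similarity environment*, a database is admissible if any two positive cases are similar and no positive case is similar to a negative one.

**Proposition 2** *For every $T$ and $\varepsilon>0$ there is a finite graph in whose similarity environment*

*(i) the case-based reasoner (1), with $s$ the adjacency indicator and $\theta=1/2$, makes at most one mistake on every history, and*

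*(ii) for every prior $p$ on $Y^X$ there is a history $\varnothing=D_0\subset\dots\subset D_T$ such that*

$$p([D_{t+1}])\le(\tfrac12+\varepsilon)\,p([D_t])\qquad\text{for all }t<T.$$

Suppose that in each period the agent may bet on an outcome, gaining 1 if right and losing 2 if wrong, and let $\varepsilon<1/6$. On this history a risk-neutral Bayesian with a full-support prior never wins a bet. The case-based reasoner, betting on each of her predictions, earns at least $T-3$.

The proof uses random graphs. These are used in [18] for a related purpose, to show that a partial concept class of Littlestone dimension one need not be privately learnable.

### 4.3 When Does a Prior Suffice?

Both results rely on one prior having to serve for all orders of arrival. Standard arguments ([10], [13]) show that this feature matters.

**Proposition 3** *Suppose some deterministic method makes at most $d$ mistakes on every history, and fix an order on $X$. Some prior makes at most $d$ mistakes on every history that follows this order. The same prior makes at most $d(1+\ln T)$ expected mistakes when an admissible database of size $T\ge1$ is presented in uniformly random order.*

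## 5 Concluding Remarks

### 5.1 Learning from the Questions

When theories are incomplete, the cases that arise carry information about which theory is true. A Bayesian can avoid our conclusion by modeling the process that selects them. Proposition 1 says that she may have to do so: no adjustment of her beliefs about outcomes is a substitute. The rule-based agent needs no such enlargement of the state space. Her conjectures concern outcomes alone, her weights are fixed, and her predictions do not depend on the order of her data.

### 5.2 Rates

The numbers seven and thirteen were chosen for ease of proof. Because the argument uses Ramsey theory and compactness, it gives no useful estimate of how large $X$ must be for a given $M$. We leave open how fast Bayesian mistakes can be made to grow with the length of the history.

## 6 Appendix A: Proofs

### 6.1 Proof of Proposition 1(i)

By Lemma 2, it suffices to bound the mistakes of the second loan officer. Fix a history, with configuration $(K,V,Z)$.

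Misses lie in $K\cup V$. By (C2), all cases in $Z$ are therefore correctly predicted to be negative, so false alarms lie in $K\cup V$ as well.

At most one case in $K$ is negative. Any six false alarms thus include five cases in $V$, and by (C1) they form no link with a case in $K$. After six misses in $K$, every case in $K$ is consequently predicted to be positive. So at most six nonexceptional cases in $K$ are mispredicted.

If the nonexceptional cases in $V$ are negative, then after six false alarms in $V$ every case in $V$ is predicted to be negative. If they are positive, there is at most one false alarm in all, and after six misses in $V$ every case in $V$ is predicted to be positive. Counting the exception, there are at most $6+6+1$ mistakes. ■

### 6.2 Three Lemmas

The first lemma replaces priors by regular functions that never err once a cluster is large enough. Using Ramsey theory to regularize a learner follows Alon, Livni, Malliaris, and Moran [3]. Step 3 is akin to the locking sequences of Blum and Blum [5], and its parity construction comes from work on extending partial automorphisms [12].

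Suppose the cases are linearly ordered. The *word* of an admissible database with configuration $(K,V,Z)$ lists the cases of $K\cup V$ in order, recording for each its cluster and its outcome. It is a word in a four-letter alphabet. A *run* is a string of consecutive equal letters.

**Lemma 3** *Suppose that, for some $M$, every finite hypergraph has a prior making at most $M$ mistakes on every history. Then there is an $m\ge7$ with the following property. For every $n$ there are real functions $G_\Gamma$ on the databases in $W=\{1,\dots,n\}$, one for each hypergraph $\Gamma$ on $W$, such that:*

- **(G1)** *$G_\Gamma(D)=\frac12G_\Gamma(D,x^+)+\frac12G_\Gamma(D,x^-)$ for all $D$ and $x\notin\operatorname{dom}D$.*
- **(G2)** *$G_\Gamma(D)$ depends on $\Gamma$ only through the links inside $\operatorname{dom}D$.*
- **(G3)** *Let $(D,x^y)$ be admissible for $\Gamma$ with configuration $(K,V,Z)$. If $x\in Z$, or if the letter of $x$ lies in a run longer than $m$, then $G_\Gamma(D,x^y)>G_\Gamma(D)$.*

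**Proof.** *Step 1: mistakes depend only on patterns.* The *pattern* of a database is the isomorphism class of its domain, with the induced order, links, and outcomes. Admissibility depends only on the pattern.

For a prior $p$ and an admissible $D$, let $\rho_p(D)$ be the largest number of mistakes over all orderings of $D$. Then

$$\rho_p(D,x^y)\ge\rho_p(D),\quad\text{strictly if $p$ errs on $x^y$ after $D$.}\tag{2}$$

Given a finite ordered hypergraph $H$, take the larger one supplied by Theorem A in Appendix B, and a prior $p$ on it with at most $M$ mistakes. Color each set of at most $|H|$ cases by the table of values of $\rho_p$ on its admissible databases. There is a copy of $H$ on which $\rho_p$ depends only on the pattern. The marginal of $p$ is a prior on $H$ with this property.

Apply this to an increasing sequence of ordered hypergraphs that eventually contains each finite one. Along a subsequence, the value at every admissible pattern is eventually constant. We obtain a single function $\rho$ from admissible patterns to $\{0,\dots,M\}$ such that *every finite ordered hypergraph has a prior $p$ with $\rho_p=\rho$.*

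*Step 2: long runs.* For a word $w$ that arises, let $\rho^*(w)$ be the maximum of $\rho$ over admissible databases having a configuration with word $w$.

If $w$ is a subsequence of another such word $w'$, a database with word $w$ extends to one with word $w'$. Insert the missing cases in $K\cup V$, add the links required by (C1), and add no others. So $\rho^*$ is monotone in the subsequence order.

By Theorem B, each set $\{w:\rho^*(w)\ge i\}$ has finitely many minimal elements. Let $m\ge7$ bound their lengths, for all $i\le M$. Deleting a letter from a run longer than $m$ preserves all subsequences of length at most $m$, and hence preserves $\rho^*$.

*Step 3: exhausting the background.* Let $\Xi$ be the set of functions from seven-element subsets of $W$ to $\{0,1\}$, and order $X_0=W\times\Xi$ lexicographically. The links of $X_0$ are the sets $\{(a,\xi_a):a\in e\}$, with $e\subset W$ and $|e|=7$, for which $\sum_{a\in e}\xi_a(e)$ is odd.

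Consider in turn every admissible database in $X_0$ with a configuration of the form $(K,V,\varnothing)$, and every such configuration. Choose a database attaining $\rho^*$ at its word. By (C1), its two clusters can be identified with $K$ and $V$. Attach its background to $X_0$ as fresh cases, with the prescribed links and order relations. Add no other links, and extend the order to a linear one. Let $Z_0$ be the set of all fresh cases, and let $p$ be a prior on $X_0\cup Z_0$ with $\rho_p=\rho$.

By (C2), a link that meets $Z_0$ does so in at least two cases. So if $D$ is admissible in $X_0$, with configuration $(K,V,Z)$ and word $w$, then $(D,Z_0^-)$ is admissible with configuration $(K,V,Z\cup Z_0)$. It has word $w$ and contains a database attaining $\rho^*(w)$. Therefore $\rho(D,Z_0^-)=\rho^*(w)$.

The function $\tilde G(D)=2^{|D|}p([D,Z_0^-])$ satisfies (G1) on $X_0$. The observations described in (G3) leave $\rho^*$ unchanged, so by (2) they are not mistakes. Hence $\tilde G$ satisfies (G3).

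*Step 4: averaging.* Given $\Gamma$ on $W$, choose $(\xi_a)_{a\in W}$ uniformly, subject to $\sum_{a\in e}\xi_a(e)$ being odd exactly for $e\in\Gamma$. The map $a\mapsto(a,\xi_a)$ embeds $(W,\Gamma)$ in $X_0$ and preserves order. Let $G_\Gamma(D)$ be the expectation of $\tilde G$ at the image of $D$. Properties (G1) and (G3) are inherited.

The bits belonging to different sets $e$ are independent. If $e\not\subset\operatorname{dom}D$, the bits $\xi_a(e)$ with $a\in\operatorname{dom}D$ are independent and uniform whether or not $e\in\Gamma$. This gives (G2). ■

The second lemma says that the value at the empty database is controlled by the values at large positive databases. For a function $u$ on the databases in a set $V$, write

$$\omega(u)=\max\{|u(A^+)-u(V^+)|:A\subset V,\ |A|\ge m\}.$$

**Lemma 4** *For every $m$ there are $L>m$ and $C$ such that the following holds. Let $V$ consist of two halves of size $L$, and let $u$ satisfy (G1) and:*

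- **(U1)** *$u(v^+)\ge u(\varnothing)$ for all $v\in V$.*
- **(U2)** *$u(D,x^-)\ge u(D)$ whenever $D$ has at most one positive case and, in the half containing $x$, has no positive case and at least $m$ negative ones.*

*Then $|u(\varnothing)-u(V^+)|\le C\,\omega(u)$.*

**Proof.** Averaging over permutations within the halves preserves the hypotheses and the left side, and does not increase $\omega$. We may thus take $u$ symmetric and, subtracting a constant, take $u(V^+)=0$. Such functions form a closed cone in a finite-dimensional space. By compactness of its unit sphere, it suffices to find an $L$ for which $\omega(u)=0$ implies $u=0$ on this cone.

Suppose $\omega(u)=0$, and put $q(D)=2^{-|D|}u(D)$. Then $q(D)=q(D,x^+)+q(D,x^-)$, and $q(A^+)=0$ for $|A|\ge m$. If $S$ has $b_1$ and $b_2$ cases in the two halves, inclusion–exclusion gives

$$q(S^-)=\sum_{A\subset S}(-1)^{|A|}q(A^+)=Q(b_1,b_2),$$

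where $Q$ is a polynomial of degree less than $m$. By (G1), $Q$ determines $u$.

Let $R(b_1,b_2)=2Q(b_1,b_2+1)-Q(b_1,b_2)$. Apply (U2) with $x$ in the second half, first with no positive case and then with one. This gives

$$R(b_1,b_2)\ge0,\qquad R(b_1,b_2)\ge R(b_1+1,b_2)\qquad(0\le b_1<L,\ m\le b_2<L).\tag{3}$$

The corresponding inequalities hold with the halves exchanged, and (U1) gives $Q(0,0)\ge2Q(1,0)$.

These inequalities define closed cones of polynomials of degree less than $m$, and the cones decrease with $L$. If none were $\{0\}$, compactness would give a nonzero $Q$ lying in all of them. For each $b_2\ge m$, the polynomial $R(\cdot,b_2)$ would then be nonnegative and nonincreasing on the nonnegative integers, hence constant. So $Q_1(b_1,b_2)=Q(b_1+1,b_2)-Q(b_1,b_2)$ would satisfy

$$Q_1(b_1,b_2+1)=\tfrac12Q_1(b_1,b_2)\qquad(b_2\ge m).$$

A polynomial cannot decay geometrically unless it is zero. Thus $Q$ does not depend on $b_1$, and by symmetry it is constant. Now (3) gives $Q\ge0$, while (U1) gives $Q\le0$. This contradicts $Q\ne0$. ■

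The third lemma provides many nearly disjoint clusters that sample every set of cases accurately. Random planting of this kind is used in [4] and [6] to study invariant random structures.

**Lemma 5** *Fix $B\ge7$ and let $N=\lceil n^{11/5}\rceil$. For large $n$ there are $N$ subsets of $W$ of size $B$, called blocks, with the following properties. Here $\sigma=|U|/n$, and the error terms are uniform in $U\subset W$, $x\in W$, and $i$.*

- **(B1)** *Two blocks share at most four cases.*
- **(B2)** *The number of blocks with exactly $i$ cases in $U$ is $N\big[\binom Bi\sigma^i(1-\sigma)^{B-i}+o(1)\big]$.*
- **(B3)** *The number of blocks containing $x$, with exactly $i$ of their other cases in $U$, is $\frac{NB}{n}\big[\binom{B-1}i\sigma^i(1-\sigma)^{B-1-i}+o(1)\big]$.*

**Proof.** Choose the blocks independently and uniformly. Property (B1) fails with probability $O(N^2n^{-5})=o(1)$.

Each count in (B2) and (B3) is binomial, with mean of the stated form. Let $\mu$ be $N$ or $NB/n$, respectively. By Chernoff's inequality, a deviation greater than $n^{-1/20}\mu$ has probability at most $2\exp(-n^{11/10}/3)$. There are only $O(n2^n)$ counts. ■

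In particular, only $O(N/n)$ blocks meet a given block.

### 6.3 Proof of Proposition 1(ii)

Suppose the claim fails for some $M$. Take $m$ from Lemma 3 and $L$ from Lemma 4, and let $B=2L$. For large even $n$, take the functions of Lemma 3 and the blocks of Lemma 5.

Let $\Gamma_0$ consist of the seven-element subsets of blocks, and write $G=G_{\Gamma_0}$. By (B1), a link with five cases in a block lies entirely in that block. Hence, if $A$ is contained in a block $\beta$, $k\notin\beta$, and $Z$ is disjoint from $\beta\cup\{k\}$, then

$$(A,\varnothing,Z\cup\{k\})\ \text{ and }\ (\{k\},A,Z)\ \text{ are configurations for }\Gamma_0.\tag{4}$$

**Step 1: the increments.** For $m\le j\le B$ and a fixed integer $t\ge0$, choose uniformly a block $\beta$, a set $A\subset\beta$ of size $j$, and a set $S\subset W\setminus\beta$ of size $n/2+t$. Define

$$g_j(t)=\mathbb E\,G(A^+,S^-),\qquad \Phi_j(t)=g_j(t+1)-g_j(t),$$

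and, for $j<B$,

$$\Psi_j(t)=g_{j+1}(t)-g_j(t).$$

By (4) and (G3), both $\Phi_j$ and $\Psi_j$ are averages of strictly positive increments.

Choose also distinct $k,x\notin\beta\cup S$ and, if $j<B$, a case $a\in\beta\setminus A$, all uniformly. By (G1), (4), and (G3),

$$\Theta_j(t):=2\Phi_j(t)-\Phi_j(t+1)=\mathbb E\big[G(A^+,k^+,S^-,x^-)-G(A^+,k^+,S^-)\big]>0,\tag{5}$$

$$2\Phi_j(t)-\Phi_{j+1}(t)=\mathbb E\big[G(A^+,a^-,S^-,x^-)-G(A^+,a^-,S^-)\big]>0.\tag{6}$$

Here too, each increment being averaged is positive. It follows from (6) that

$$\Psi_j(t+1)-\Psi_j(t)=\Phi_{j+1}(t)-\Phi_j(t)\le\Phi_j(t).\tag{7}$$

For each $n$, multiply all the $G_\Gamma$ by one positive number so that

$$\max_{m\le j<B}\big(\Phi_j(0)+\Psi_j(0)\big)=1.$$

By (5)–(7), all the $\Phi_j(t)$ and $\Psi_j(t)$ are at most $2^{t+1}$. Pass to a subsequence of $n$ along which they converge for every $j$ and $t$. Denote limits by bars.

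**Step 2: the increments grow like $2^t$.** Fix $t$ and $m\le j<B$. Write

$$\partial_x(D)=G(D,x^+)-G(D)=G(D)-G(D,x^-).$$

Repeated use of (G1) gives

$$\partial_x(D,A^+)=\sum_{I\subset A}(-1)^{|I|}\,2^{|A|-|I|}\,\partial_x(D,I^-).\tag{8}$$

Choose uniformly an ordered pair of disjoint blocks $\beta,\beta'$. Then choose uniformly sets $A\subset\beta$ and $A'\subset\beta'$ of size $j$, a case $x\in\beta\setminus A$, and a set $S$ of size $n/2+t$ outside both blocks. We compute

$$J=\mathbb E\,\partial_x(A^+,A'^+,S^-)$$

in two ways. This database need not be admissible.

First apply (8) to $A'$. Let $I$ be a uniform $i$-element subset of $A'$, and let $S'=S\cup I$. The probability of a given $(\beta,A,x,S')$ is proportional to the number of blocks $\beta'$ disjoint from $\beta$ with $|\beta'\cap S'|=i$. By (B2), this number is $N[\binom Bi2^{-B}+o(1)]$, uniformly. The law of $(\beta,A,x,S')$ therefore has density uniformly $1+o(1)$ with respect to the uniform law. Every term $\partial_x(A^+,S'^-)$ is positive, so their mean is $(1+o(1))\Psi_j(t+i)$.

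Next apply (8) to $A$. Let $I$ be a uniform $i$-element subset of $A$, and again let $S'=S\cup I$. The probability of a given $(\beta',A',x,S')$ is proportional to the number of blocks $\beta\ni x$ disjoint from $\beta'$ with $|\beta\cap S'|=i$. By (B3), the density with respect to the uniform law is again uniformly $1+o(1)$. Now $x$ is a background case, so every term $\partial_x(A'^+,S'^-)$ is negative. Their mean is $-(1+o(1))\Phi_j(t+i)$.

Equating the two expressions for $J$ and letting $n\to\infty$, we obtain

$$\sum_{i=0}^j(-1)^i\binom ji2^{j-i}\big(\bar\Phi_j+\bar\Psi_j\big)(t+i)=0.$$

So the sequence $2^{-t}(\bar\Phi_j+\bar\Psi_j)(t)$ has vanishing $j$th differences. It is a bounded polynomial in $t$, and hence constant. By our normalization, there is a $j$ such that

$$\bar\Phi_j(t)+\bar\Psi_j(t)=2^t\qquad\text{for all }t.\tag{9}$$

**Step 3: attaching a second cluster.** From now on, $c$ and $C$ denote positive constants that depend only on $m$ and $L$ and may change from line to line. Each estimate holds for every fixed $t$ once $n$ is large.

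Call $(\beta,K,V)$ a *triple* if $\beta$ and $V$ are disjoint blocks, $K\subset\beta$ has size $m$, and no case of $K$ lies between two cases of $V$ in the order of $W$.

Given a triple, let $Z=W\setminus(\beta\cup V)$. Obtain $\Gamma$ from $\Gamma_0$ by resetting the seven-element subsets of $K\cup V$ according to (C1), and deleting the links with six cases in $K\cup V$ and one in $Z$. Then $(K,V,Z)$ is a configuration for $\Gamma$. By (4), nothing has changed inside $K\cup Z$, or inside $\{k\}\cup V\cup Z$ for any $k\in K$. By (G2),

$$G_\Gamma=G\ \text{ on databases in }K\cup Z\text{ and on databases in }\{k\}\cup V\cup Z.\tag{10}$$

Choose a triple uniformly, and then a uniform $S\subset Z$ of size $n/2+t$. Identify $V$ with $\{1,\dots,B\}$ in increasing order, its halves being the first and last $L$ cases. For a database $D$ in $V$, let

$$u_t(D)=\mathbb E\,G_\Gamma(K^+,D,S^-).$$

This function satisfies (G1). It satisfies (U1), by (G3) for the configuration $(K\cup\{v\},\varnothing,S)$. It satisfies (U2), by (G3) for the configuration $(K,\operatorname{dom}D\cup\{x\},S)$: a positive case of $D$ is the exception, and the cases in the half containing $x$ lie in a run longer than $m$. Lemma 4 therefore gives

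$$|u_t(\varnothing)-u_t(V^+)|\le C\,\omega(u_t).\tag{11}$$

**Step 4: comparison with Step 1.** Add to the random choices of Step 3 a uniform $k\in K$ and a uniform $x\in Z\setminus S$. We need two comparisons of distributions.

(a) *The law of $(\beta,K,S,x)$ has density at least $c$ with respect to the uniform law.* Its probabilities are proportional to the number of blocks $V$ that complete the triple and avoid $S\cup\{x\}$. One of the $m+1$ intervals into which $K$ divides $W$ contains at least $n/(3(m+1))$ cases outside $\beta\cup S\cup\{x\}$. By (B2), the number of such blocks is between $cN$ and $N$. In particular, there are at least $cN^2$ triples.

(b) *The law of $(V,k,S,x)$ has density at most $C$ with respect to the uniform law.* Given $V$ and $k$, only $O(N/n)$ triples have $k\in K$, so the pair $(V,k)$ has probability at most $C/(Nn)$. Given the triple, $(S,x)$ is uniform among the pairs avoiding $\beta\cup V$. Since $|S|=n/2+t$, these make up a fraction at least $c$ of the pairs avoiding $V\cup\{k\}$.

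By (a), (10), and the positivity of the increments,

$$u_{t+1}(\varnothing)-u_t(\varnothing)\ge c\,\Phi_m(t).\tag{12}$$

Now fix $A\subset V$ with $|A|\ge m$. Let $z$ be either the observation $x^-$ or an observation $v^+$ with $v\in V\setminus A$. For a database $E$ in $K$, put

$$\delta(E)=G_\Gamma(E,A^+,S^-,z)-G_\Gamma(E,A^+,S^-).$$

By (G3), $\delta(E)>0$ whenever $E$ has at most one negative case. If $E$ has none and $a\in K\setminus\operatorname{dom}E$, then (G1) gives

$$\delta(E,a^+)=2\delta(E)-\delta(E,a^-)\le2\delta(E).$$

Consequently,

$$0<\delta(K^+)\le2^{m-1}\delta(k^+)\le2^m\delta(\varnothing).\tag{13}$$

By (10), $\delta(k^+)$ and $\delta(\varnothing)$ are increments of $G$ itself. For $z=x^-$, the quantity $\delta(k^+)$ is one of the increments averaged in (5). For $z=v^+$, the quantity $\delta(\varnothing)$ is one of those averaged in $\Psi_{|A|}$.

Take expectations in (13) and use (b). Fixing the positions of $A$ and $v$ within $V$, instead of choosing them uniformly, costs a factor of at most $B2^B$. We obtain

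$$0\le u_{t+1}(A^+)-u_t(A^+)\le C\,\Theta_{|A|}(t),\tag{14}$$

$$0\le u_0(A^+,v^+)-u_0(A^+)\le C\,\Psi_{|A|}(0)\le C.\tag{15}$$

**Step 5: the increments are $o(2^t)$.** Let

$$e_t=\sum_{\tau<t}\ \sum_{j=m}^B\Theta_j(\tau).$$

By (15), $\omega(u_0)\le C$. By (14), $\omega(u_t)\le C(1+e_t)$ and $|u_t(V^+)-u_0(V^+)|\le Ce_t$. Using (12), and then (11) at both $t+1$ and $0$, we get

$$c\,\Phi_m(t)\le u_{t+1}(\varnothing)-u_0(\varnothing)\le C(1+e_{t+1}).$$

The constants do not depend on $t$. Letting $n\to\infty$ gives $\bar\Phi_m(t)\le C(1+\bar e_{t+1})$ for all $t$.

By (5), the sequence $2^{-t}\bar\Phi_j(t)$ is nonnegative and nonincreasing. Its successive differences tend to zero, which means that $\bar\Theta_j(t)=o(2^t)$. Thus $\bar e_t=o(2^t)$, and so $\bar\Phi_m(t)=o(2^t)$. By (6), every $\bar\Phi_j(t)$ is $o(2^t)$. By (7), so is every $\bar\Psi_j(t)$. This contradicts (9). ■

### 6.4 Proof of Proposition 2

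(i) A negative case is similar to no positive one, so (1) is negative. A positive case is similar to every earlier positive case and to no negative one, so (1) is positive unless it is the first.

(ii) Choose an integer $q\ge T$ and $\gamma>0$ with $T/q+2^T\gamma<\varepsilon/2$. For $n$ divisible by $q$, divide $\{1,\dots,n\}$ into $q$ equal intervals. Let $H$ be the random graph on this set with edge probability $1/2$.

Consider databases $D$ of size less than $T$ with at least one positive case. Among the cases outside $\operatorname{dom}D$, let $U_+(D)$ consist of those whose neighbors in $\operatorname{dom}D$ are exactly its positive cases. Let $U_-(D)$ consist of those with no neighbor there. For a law $f$, let $\Delta(f,D)$ be the share of $U_+(D)$ on which $f$ is positive, minus the corresponding share of $U_-(D)$.

There are constants $h$ and $c>0$ such that the following hold with probability tending to one.

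- **(R1)** Each $U_\pm(D)$ has $(1+o(1))2^{-|D|}n/q$ cases in each interval.
- **(R2)** For no $f$ are there $h$ databases with disjoint domains, all satisfying $\Delta(f,D)>\varepsilon$.
- **(R3)** For $t\le T$, any $t$ disjoint sets of size at least $\gamma n/q$ have at least $cn^t$ transversals inducing any prescribed graph.

Property (R1) follows from Chernoff's inequality. The same inequality shows that all pairs of disjoint sets of linear size have edge density $1/2+o(1)$, and (R3) is then the standard counting lemma.

For (R2), fix $f$ and $D_1,\dots,D_h$. Consider the variables

$$\mathbf 1_{\{f(x)=+\}}\big(\mathbf 1_{\{x\in U_+(D_i)\}}-\mathbf 1_{\{x\in U_-(D_i)\}}\big),$$

for $i\le h$ and $x$ outside all the domains. They are independent, have mean zero, and lie in $[-1,1]$. Given (R1), a violation of (R2) makes their sum at least $h\varepsilon2^{-T}n$ for large $n$. By Hoeffding's inequality, this has probability at most $\exp(-h\varepsilon^24^{-T}n/2)$. For $h\ge2\cdot4^T/\varepsilon^2$, a union bound over the $2^nn^{O(1)}$ choices proves (R2).

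Fix a large $H$ satisfying (R1)–(R3), and let $X$ be the ordered graph supplied by Theorem A. Given a prior $p$ on $Y^X$, call a step from $D$ to $(D,x^y)$ *confident* if $p([D,x^y])>(\frac12+\varepsilon)p([D])$. Color each set of at most $T$ cases by the list of confident steps ending in a database with that domain. There is a copy of $H$ in which confidence depends only on the pattern of $(D,x^y)$ and the position of $x$. We work in this copy, with the marginal of $p$. By (R3), it contains all patterns of size at most $T$.

It suffices to show that each admissible pattern $\pi$ of size $t<T$ has an admissible one-case extension that is not confident. A chain of $T$ such extensions, realized in $H$, is then the required history.

If $\pi$ has no positive case, an isolated case may be added with either outcome, and the two steps cannot both be confident.

Otherwise, suppose all admissible extensions are confident. For every copy $D$ of $\pi$, a case in $U_+(D)$ may be added as positive and one in $U_-(D)$ as negative. Hence

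$$\sum_{f\in[D]}p(f)\big(\Delta(f,D)-2\varepsilon\big)>0.$$

Summing over $D$, we find a law $f$ that agrees with some copies of $\pi$ and for which the average of $\Delta(f,D)$ over these copies exceeds $2\varepsilon$. Since $\Delta\le1$, more than a fraction $\varepsilon$ of them satisfy $\Delta(f,D)>\varepsilon$. By (R2), the latter all meet a fixed set of at most $hT$ cases. So $f$ agrees with only $O(n^{t-1})$ copies of $\pi$.

Call an interval *mixed* if $f$ takes each value on at least a fraction $\gamma$ of it. If fewer than $t$ intervals were mixed, (R1) would give $\Delta(f,D)\le t/q+2^t\gamma+o(1)<\varepsilon$ for every copy $D$. So at least $t$ intervals are mixed, and by (R3) $f$ agrees with at least $cn^t$ copies of $\pi$. For large $n$ this is a contradiction. ■

### 6.5 Proof of Proposition 3

Take $\ell$ from the proof of Lemma 2. Consider the method that stores only the database $E$ of its past mistakes, and predicts a $y$ maximizing $\ell(E,x^y)$, with ties resolved in favor of $-$. On a history, each mistake lowers $\ell(E)$, so there are at most $d$.

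For each law $f$, run this method through $X$ in the fixed order and record its mistakes as a binary vector. The vector determines $f$. Rank the laws in increasing lexicographic order of their vectors, and give the $i$th a probability proportional to $3^{-i}$.

The first law in $[D]$ carries more than half of the posterior. It has no mistakes outside $\operatorname{dom}D$, since avoiding such a mistake would give an earlier law in $[D]$. As only mistakes are stored, its value at a new case $x$ is the method's prediction after reading, in the fixed order, the cases of $D$ that precede $x$. This proves the first claim.

It also shows that, in an admissible database of size $t$, at most $d$ cases are mispredicted by the prior when it is given the other $t-1$. Under a random order, the probability of a mistake in period $t$ is therefore at most $d/t$. Summing gives the second claim. ■

## 7 Appendix B: Two Combinatorial Theorems

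Copies of ordered hypergraphs are understood to be induced and order-preserving.

**Theorem A** (Nešetřil and Rödl [15]; Abramson and Harrington [1]) *For every finite ordered $r$-uniform hypergraph $H$ and every finite number of colors, there is a finite ordered $r$-uniform hypergraph $H'$ with the following property. However the sets of at most $|H|$ vertices of $H'$ are colored, there is a copy of $H$ in which isomorphic subsets have the same color.*

The theorem is usually stated for copies of a single substructure. The form above follows by applying it once for each substructure of $H$. We use it with $r=7$ and $r=2$.

**Theorem B** (Higman [11]) *Every set of finite words over a finite alphabet has finitely many minimal elements in the subsequence order.*
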